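# Topology Learning over Weak Graphs with Fewer Hypotheses than Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning over a weak graph, $S$ sending sub-networks shape the beliefs that the receiving agents hold about $H$ hypotheses. An observer who follows one receiving agent would like to recover the weight of each sending sub-network. Matta, Bordignon, Santos, and Sayed showed that the decay rates of the beliefs can determine these weights only if $H\ge S$, and that they do so for almost all models in that range. We show that the whole belief stream can overcome this barrier. First, we give a necessary and sufficient condition for consistent topology learning by any estimator, when the graph, its size, and the dependence across agents are all unknown. Second, we turn this condition into an explicit rank test for finite-alphabet data. For almost all likelihoods, the test is passed exactly when $|I|\le (H-1)r_I+1$ for every group $I$ of sending sub-networks, where $r_I$ is the dimension over the rationals of the span of their true probabilities. Rational probabilities give back $H\ge S$. For almost all true distributions, *two hypotheses suffice for any number of sending sub-networks*, and the error after $n$ observations is $O(n^{-1/2})$ up to logarithmic factors. Finally, we prove that $H\ge S$ is necessary for every estimator under Gaussian shift models, and that it can be dropped for continuous data when the senders are independent and sufficiently diverse.

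## I. Introduction

Information often travels through a social network in one direction. Broadcasters and public figures reach many agents and listen to few of them. Weak graphs model this asymmetry by dividing the network into *sending* sub-networks, which evolve on their own, and *receiving* agents, whose opinions end up being dictated by the senders [1], [3], [4].

This work concerns the associated inverse problem. We see the beliefs of a single receiving agent, we see nothing of the senders, and we ask how much influence each sending sub-network has on that agent. The known answer uses the exponential rates at which the agent discards hypotheses. There are only $H-1$ such rates, which limits the number of weights that can be found. We determine what can be learned when the fluctuations around these rates are used as well.

### A. Related Work

We consider non-Bayesian learning with averaging of log-beliefs. Its behavior over strongly-connected graphs is studied in [5], [6], and a general account is given in [7]. Weak graphs were examined in [3], [4].

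Topology learning from one receiving agent was posed by Matta, Bordignon, Santos, and Sayed [1], [2]. They take the limiting decay rates as data and obtain three results:

- The weights are determined if, and only if, a certain matrix of Kullback-Leibler (KL) divergence differences has rank $S$. This requires $H\ge S$ [1, Lemma 1].
- In a structured Gaussian model that rank is $2$ [1, Theorem 2].
- If $H\ge S$ and the divergences have a joint density, the rank is $S$ almost surely [1, Theorem 3].

To our knowledge, these remain the best feasibility results for this observation model. The later methods in [8], [9] recover the whole combination matrix, but they observe the beliefs of all agents. The causal influences in [10] are estimated from social interactions together with knowledge of the graph.

Our arguments borrow several ideas. The invariant behind the finite-alphabet results adapts the one introduced by Dehn for dissection problems [11]. The impossibility results use constructions from the theory of mixability, which studies dependent variables with a constant sum [12], [13]. The estimator relies on the Beveridge-Nelson decomposition [14], on moment matching for atomic distributions (see, e.g., [15]), and on selecting the simplest model that fits the data, in the spirit of [16]. Identifying linear forms in *independent* variables is a classical subject [17], and only Theorem 5 below belongs to that line of work.

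### B. Main Results

We first characterize, for discrete and continuous data alike, the directions in which no estimator can resolve the weight vector (Theorem 1). We then compute these directions for finite alphabets, where they form the null space of an explicit matrix (Theorem 2).

This leads to our main result (Theorem 3). Let $r_I$ be the dimension over $\mathbb Q$ of the span of the true probabilities of the sub-networks in a set $I$. The condition $H\ge S$ of [1] is replaced by

$$
\boxed{|I|\le (H-1)\,r_I+1\quad\text{for all nonempty } I\subseteq\{1,\dots,S\}}\tag{1}
$$

Condition (1) is necessary for every choice of likelihoods and sufficient for almost every choice. It holds whenever $H\ge S$, and it reduces to $H\ge S$ when the probabilities are rational. For almost all true distributions, topology learning is feasible for every $S$, every $H\ge2$, and all informative likelihoods. No independence across agents and no bound on the network size are needed.

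Two further results address continuous data. For Gaussian shift models and certain log-concave models, the rank condition of [1] cannot be improved by any estimator (Theorem 4). If the sending agents are known to be independent, then two hypotheses again suffice under a diversity condition (Theorem 5).

*Notation.* The symbol $\mathbb 1$ denotes an all-ones vector, $\|\cdot\|$ the Euclidean norm, and $\jmath$ the imaginary unit. For a law $Q$, $\phi_Q$ is its characteristic function. The Wasserstein distance $W(P,Q)$ is the minimum of $\mathbb E\|X-Y\|$ over joint laws with $X\sim P$ and $Y\sim Q$. We abbreviate "almost surely" as a.s.

## II. Background

### A. Data Model

There are $N$ agents and $H\ge2$ hypotheses. At time $i\ge1$, agent $\ell$ observes $\xi_{\ell,i}$, which takes values in a standard Borel space and has true distribution $f_\ell$. The agent interprets it through likelihoods $L_\ell(\xi|\theta)$, $\theta=1,\dots,H$, none of which needs to equal $f_\ell$.

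**Assumption 1 (Data and Initial Beliefs).** The tuples $(\xi_{1,i},\dots,\xi_{N,i})$ are independent and identically distributed (i.i.d.) over $i$. The entries of a tuple may be arbitrarily dependent. All divergences $D[f_\ell\|L_\ell(\theta)]$ are finite, and the initial beliefs $\mu_{\ell,0}(\theta)$ are deterministic and positive. $\square$

Put $d=H-1$, and define the log-likelihood ratio vector $z_{\ell,i}\in\mathbb R^d$ by

$$
z_{\ell,i}(\theta)=\log\frac{L_\ell(\xi_{\ell,i}|\theta)}{L_\ell(\xi_{\ell,i}|H)},\qquad\theta=1,\dots,d.
$$

Finite divergences imply $\mathbb E\|z_{\ell,i}\|<\infty$.

### B. Social Learning Algorithm

Given a left-stochastic matrix $A=[a_{\ell k}]$, each agent forms a shared belief $\psi_{k,i}$ and then a combined belief $\mu_{k,i}$:

$$
\psi_{k,i}(\theta)\propto\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta),\qquad
\mu_{k,i}(\theta)\propto\prod_{\ell=1}^N\psi_{\ell,i}(\theta)^{a_{\ell k}}.
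$$

Observing $\psi_{k,i}$ is equivalent to observing the vector $\beta_{k,i}\in\mathbb R^d$ with entries $\log[\psi_{k,i}(\theta)/\psi_{k,i}(H)]$. If $\lambda_k$ is the corresponding vector for $\mu_{k,0}$, then

$$
\beta_{k,1}=\lambda_k+z_{k,1},\qquad
\beta_{k,i}=\sum_{\ell=1}^Na_{\ell k}\beta_{\ell,i-1}+z_{k,i}\quad(i\ge2).\tag{2}
$$

## III. Weak Graphs

The sending agents form a set $\mathcal S=\mathcal N_1\cup\dots\cup\mathcal N_S$. Each sub-network $\mathcal N_s$ has $N_s$ agents, is strongly connected with at least one self-loop, and has no incoming links. The remaining agents are receivers, and each can be reached from every sending sub-network. Thus

$$
A=\begin{bmatrix}A_{\mathcal S}&A_{\mathcal{SR}}\\0&A_{\mathcal R}\end{bmatrix},\qquad
A_{\mathcal S}=\mathrm{blockdiag}\{A_{\mathcal N_1},\dots,A_{\mathcal N_S}\}.
$$

The powers $A^i$ converge [3]. As with any convergent sequence of matrix powers, they do so geometrically. We fix a receiving agent $k$ and write $\omega_\ell=\lim_i[A^i]_{\ell k}$. These weights sum to one, are positive on $\mathcal S$, and vanish elsewhere. The quantity to be learned is

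$$
\boxed{x=[x_1,\dots,x_S]^\top,\qquad x_s=\sum_{\ell\in\mathcal N_s}\omega_\ell}
$$

**Assumption 2 (Sending Models).** As in [1], the agents of $\mathcal N_s$ share a true distribution $f^{(s)}$ and likelihoods $L^{(s)}$. Let $z^{(s)}(\xi)$ be their log-likelihood ratio vector, and let $P_s$ be its law under $f^{(s)}$. For some $a>0$, we have $\int e^{a\|v\|}dP_s(v)<\infty$ for all $s$. $\square$

The tail condition is automatic for finite alphabets, and it holds in the Gaussian and Beta examples of [1]. It is not imposed on the receivers.

## IV. Topology Learning from the Belief Stream

Let $\bar z_s$ be the mean of $P_s$, and set

$$
M=[\bar z_1,\dots,\bar z_S],\qquad C=\begin{bmatrix}M\\ \mathbb 1^\top\end{bmatrix}\in\mathbb R^{H\times S}.
$$

The data used in [1] are equivalent to the a.s. limit $\lim_i\beta_{k,i}/i=Mx$. The rows of $M$ span all differences between rows of the divergence matrix of [1], so the criterion found there is $\operatorname{rank}C=S$. We now let the observer use the entire stream.

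**Definition 1 (Feasibility).** Fix the sending models. An *estimator* is a sequence of measurable functions $\widehat x_n$ of $\psi_{k,1},\dots,\psi_{k,n}$, which may depend on $P_1,\dots,P_S$. Topology learning is *feasible* if some estimator satisfies $\widehat x_n\to x$ a.s. for every weak graph with these sending models and every choice of receiving models, initial beliefs, and joint data law allowed by Assumption 1. $\square$

The obstruction to feasibility is that dependent data can cancel. Consider finitely many jointly distributed vectors $z_j\sim P_{s_j}$ and real coefficients $c_j$, and define the aggregate coefficients

$$
\delta_s=\sum_{j:\,s_j=s}c_j,\qquad s=1,\dots,S.\tag{3}
$$

The *ambiguity space* is

$$
\boxed{\mathcal K=\Big\{\delta\in\mathbb R^S:\ \mathbb 1^\top\delta=0,\text{ and (3) holds for some family with }\textstyle\sum_jc_jz_j=0\text{ a.s.}\Big\}}
$$

Scaling a family and joining independent families shows that $\mathcal K$ is a linear subspace. Taking expectations shows that

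$$
\mathcal K\subseteq\ker C.\tag{4}
$$

**Theorem 1 (What the Belief Stream Reveals).** *Under Assumptions 1 and 2:*

*i) There is an estimator such that $\operatorname{dist}(\widehat x_n-x,\mathcal K)\to0$ a.s. for every network.*

*ii) Let $\delta\in\mathcal K$, and let $x$ be a positive probability vector. For all small $\varepsilon>0$, there are two networks, with weight vectors $x$ and $x+\varepsilon\delta$, whose observed belief streams coincide a.s.*

*Consequently,*

$$
\boxed{\text{topology learning is feasible}\iff\mathcal K=\{0\}}
$$

*Proof:* See Appendix A. $\blacksquare$

**Remark 1 (Relation to the Rate-Based Problem).** By (4), the condition $\operatorname{rank}C=S$ remains sufficient, and the stream improves on the rates exactly when the inclusion in (4) is strict. Our estimator uses the laws $P_s$, whereas that of [1] needs only their means. For binary data with known likelihoods, the mean determines $P_s$, so the two requirements agree. $\square$

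## V. When Is Topology Learning Feasible?

### A. Finite-Alphabet Models

In a *finite-alphabet model*, $f^{(s)}$ and all the $L^{(s)}(\cdot|\theta)$ are strictly positive probability mass functions on a finite set $\mathcal X_s$ with at least two symbols. The receiving models remain arbitrary.

Stack the probabilities $f^{(s)}(\xi)$ into a vector $f$ indexed by pairs $(s,\xi)$. Choose a basis $b_1,\dots,b_r$ of the $\mathbb Q$-vector space spanned by its entries, and write

$$
f=b_1g_1+\dots+b_rg_r,\tag{5}
$$

where the vectors $g_l$ have rational entries. For any real vector $g$ with the same index set, let $M(g)$ be the $d\times S$ matrix whose $s$-th column is $\sum_{\xi\in\mathcal X_s}g(s,\xi)z^{(s)}(\xi)$. In particular, $M(f)=M$. Define

$$
C_{\mathbb Q}=\begin{bmatrix}M(g_1)\\ \vdots\\ M(g_r)\\ \mathbb 1^\top\end{bmatrix}\in\mathbb R^{(rd+1)\times S}.
$$

The decay rates reveal the single combination $\sum_lb_lM(g_l)x$. The next theorem shows that the stream reveals each term separately.

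**Theorem 2 (Topology Learning under Finite-Alphabet Models).** *For every finite-alphabet model, $\mathcal K=\ker C_{\mathbb Q}$. Hence*

$$
\boxed{\text{topology learning is feasible}\iff\operatorname{rank}C_{\mathbb Q}=S}
$$

*When the rank is $S$, there is one estimator that satisfies, for every network,*

$$
\|\widehat x_n-x\|=O\big(n^{-1/2}(\log n)^{c}\big)\quad\text{a.s.},\tag{6}
$$

*where $c$ and the implied constant depend on the network and the models.*

*Proof:* See Appendix B. $\blacksquare$

### B. Diversity Models

For a nonempty set $I\subseteq\{1,\dots,S\}$, let

$$
r_I=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{f^{(s)}(\xi):s\in I,\ \xi\in\mathcal X_s\}.
$$

Fix a reference symbol $\xi_s^0$ in each alphabet. We call the true distributions *rationally independent* if the number $1$ and the numbers $f^{(s)}(\xi)$, for all $s$ and all $\xi\ne\xi_s^0$, are linearly independent over $\mathbb Q$. This property fails only on countably many hyperplanes. It therefore holds with probability one when the true distributions are drawn from any joint density on the product of simplices.

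We call a sub-network *informative* if its $H$ likelihoods are not all equal.

**Theorem 3 (Topology Learning under Diversity).** *Consider finite-alphabet models with any $S$ and any $H\ge2$, and fix the true distributions.*

*i) If condition (1) fails, topology learning is infeasible for every choice of likelihoods.*

*ii) If condition (1) holds, topology learning is feasible for Lebesgue-almost every choice of likelihoods.*

*iii) If the true distributions are rationally independent, topology learning is feasible for every choice of likelihoods that makes all sending sub-networks informative. Thus, for almost all true distributions,*

$$
\boxed{H=2\text{ suffices for every }S}
$$

*In the feasible cases, the rate (6) is achieved.*

*Proof:* See Appendix C. $\blacksquare$

**Remark 2 (Common and Well-Specified Likelihoods).** Part iii) asks for no diversity in the likelihoods. All sub-networks may use the same family, and the true distributions may belong to that family. $\square$

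**Remark 3 (Networks of Bounded Size).** Irrational probabilities are needed only because the network size is unrestricted. Fix $\nu$ and consider networks with at most $\nu$ sending agents. Then part iii) and the rate (6) hold for all true distributions outside *finitely many* hyperplanes, which depend only on $\nu$ and the alphabets. These distributions form an open dense set, which includes a dense set of rational ones. This is also proved in Appendix C. $\square$

### C. Gaussian and Log-Concave Models

The conclusion of Theorem 3 does not extend to all continuous models. The next result identifies a class for which the decay rates are as good as the whole stream.

**Theorem 4 (Models for Which the Rates Suffice).** *Suppose that each $P_s$ is either symmetric about its mean or an affine image of a law on $\mathbb R$ with a log-concave density. Then $\mathcal K=\ker C$. Topology learning is therefore feasible if, and only if, $\operatorname{rank}C=S$, which requires $H\ge S$.*

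*Proof:* See Appendix D. $\blacksquare$

This covers the Gaussian examples of [1]. It also covers their Beta example, where the log-likelihood ratios are affine in the logarithm of a Beta variable, and that logarithm has a log-concave density. In particular, the structured Gaussian model of [1, Theorem 2] has $\operatorname{rank}C=2$, so no estimator can learn its topology when $S\ge3$.

### D. Independent Senders

The networks that prove Theorem 4 have dependent senders. If such dependence is excluded, diversity helps for continuous data too. Let $\kappa_{j,s}$ be the $j$-th cumulant of the first coordinate under $P_s$.

**Theorem 5 (Topology Learning with Independent Senders).** *Under Assumptions 1 and 2, restrict attention to networks whose sending agents have mutually independent data. Suppose that the numbers $\{\kappa_{j,s}:j\ge1,\ 1\le s\le S\}$ are algebraically independent over $\mathbb Q$. Then topology learning is feasible for every $S$ and every $H\ge2$. Moreover, the sizes $N_s$ and the unordered weights $\{\omega_\ell:\ell\in\mathcal N_s\}$ can be estimated consistently.*

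*Proof:* See Appendix E. $\blacksquare$

The hypothesis holds with probability one if every finite set of these cumulants has a joint density. Appendix E shows how to obtain it through an arbitrarily small random perturbation of the true distributions, for example in the structured Gaussian model.

## VI. Illustrative Examples

*a) Binary data with $H=2$ and $S=3$.* Let all senders use the same two distinct likelihoods on $\{0,1\}$, and let $q_s=f^{(s)}(1)$ with

$$
(q_1,q_2,q_3)=(\sqrt2-1,\ \sqrt3-1,\ \sqrt5-2).
$$

The decay rate gives only $\sum_sx_sq_s$. Appendix A shows that the stream gives the whole law of $Y=\sum_{\ell\in\mathcal S}\omega_\ell\xi_{\ell,1}$. Let $\pi$ be the unknown joint mass function of the senders' bits, and let $\tau:\mathbb R\to\mathbb R$ be $\mathbb Q$-linear. Since $\tau$ respects finite sums,

$$
\sum_yy\,\tau\big(\mathbb P[Y=y]\big)=\sum_{\xi\in\{0,1\}^{\mathcal S}}\tau(\pi(\xi))\sum_{\ell\in\mathcal S}\omega_\ell\xi_\ell=\sum_{s=1}^3x_s\tau(q_s).
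$$

The right side does not involve $\pi$. Choosing $\tau$ equal to $1$ at one $q_s$ and $0$ at the other two returns $x_s$. This is the Dehn-type invariant that underlies Theorem 2.

*b) A rational counterpart.* Keep the likelihoods and take $(q_1,q_2,q_3)=(1/4,1/2,3/4)$. Give each sub-network four agents. At each time, let a uniformly chosen set of $s$ agents in $\mathcal N_s$ observe a one. The average bit of $\mathcal N_s$ is then always $q_s$. Hence $(1,-2,1)^\top\in\mathcal K$, and topology learning is infeasible.

*c) Quantized Gaussian data.* In the structured Gaussian model, the senders have unit-variance data with distinct means $\nu_s$, and learning is infeasible for $S\ge3$. Suppose instead that each sender retains only whether its observation exceeds a threshold $t$, and uses the induced likelihoods. Let $q_s(t)$ be the probability of exceeding the threshold.

The functions $1,q_1,\dots,q_S$ are real-analytic. They are linearly independent because $q_s'(t)$ is a nonzero multiple of $e^{-t^2/2}e^{\nu_st}$. Each nontrivial rational relation among them thus holds for at most countably many $t$. By Theorem 3, for all but countably many thresholds, one-bit quantization makes topology learning feasible for every $S$.

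## VII. Social Learning vs. Topology Learning, Revisited

The condition $H\ge S$ compares the number of hypotheses in the direct problem with the number of unknowns in the inverse problem. For finite alphabets, condition (1) shows that a third quantity enters this comparison. Each of the $H-1$ belief ratios supplies up to $r$ linear equations, where $r$ measures the diversity of the true distributions. Typically $r>S$, and the number of hypotheses ceases to be a constraint. For rational models and for those of Theorem 4, we have shown that $H\ge S$ is a limit on every estimator.

Our positive results concern statistical feasibility. They assume exactly known sending models and a joint data law that is constant over time. The estimator searches over candidate networks, and we make no claim about its computational cost. The constants in (6) are not uniform over networks or models, and they can be large near the hyperplanes of Remark 3.

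## Appendix A: Proof of Theorem 1

We use two standard consequences of the existence of conditional distributions.

- *Lifting.* Any joint law of vectors $z_j\sim P_{s_j}$ is realized by data $\xi_j\sim f^{(s_j)}$. It suffices to draw each $\xi_j$ from its conditional law given $z^{(s_j)}(\xi_j)=z_j$.
- *Gluing.* Any coupling of the weighted sums of two families extends to a coupling of the families. It suffices to draw each family conditionally on its sum.

Let $Z_i=\sum_{\ell\in\mathcal S}\omega_\ell z_{\ell,i}$, and let $P$ be its law. In this appendix, constants implied by $\lesssim$ may depend on the true network and on a moment order $R$, but not on $n$ or on a candidate law $Q$.

### A test for the law $P$

For large $n$, set

$$
m=\lceil\log^2n\rceil,\qquad B=\lfloor n/(3m)\rfloor,\qquad i_b=(3b-2)m,\qquad\epsilon_n=n^{-1/2}\log^3n.
$$

For $\sigma\in\{0,1\}$, define

$$
\widehat\Phi_\sigma(u)=\frac1B\sum_{b=1}^B\exp\big\{\jmath u^\top(\beta_{k,i_b+m+\sigma}-\beta_{k,i_b})\big\}.
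$$

Only beliefs up to time $n$ are used. Write $\langle g\rangle$ for the average of $|g(u)|$ over the unit ball of $\mathbb R^d$. A law $Q$ is *accepted* at time $n$ if

$$
\langle\widehat\Phi_1-\phi_Q\widehat\Phi_0\rangle<\epsilon_n.
$$

**Lemma 1.** *There is a network-dependent constant $c_0\ge1$ such that the following holds with $\rho_n=1/(c_0m)$. Almost surely, for all large $n$, the law $P$ is accepted and every accepted $Q$ satisfies*

$$
\big\langle(\phi_P-\phi_Q)(\rho_n\,\cdot)\big\rangle\le4\epsilon_n\rho_n^{-d}.\tag{7}
$$

*Proof:* Iterating (2) gives

$$
\beta_{k,i}=\sum_{t=1}^i\sum_{\ell=1}^N[A^{i-t}]_{\ell k}z_{\ell,t}+\sum_{\ell=1}^N[A^{i-1}]_{\ell k}\lambda_\ell.
$$

Put $h_{\ell,j}=[A^j]_{\ell k}-\omega_\ell$, so that $|h_{\ell,j}|\lesssim\alpha^j$ for some $\alpha\in(0,1)$. For $i\ge m$, let $\eta_i=\sum_{j=0}^{m-1}\sum_\ell h_{\ell,j}z_{\ell,i-j}$. Then, uniformly in $i\ge m$,

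$$
\mathbb E\Big\|\beta_{k,i}-\sum_\ell\omega_\ell\lambda_\ell-\sum_{t=1}^iZ_t-\eta_i\Big\|\lesssim\alpha^m.\tag{8}
$$

Define

$$
V_{b,\sigma}=-\eta_{i_b}+\sum_{t=i_b+1}^{i_b+m+\sigma}Z_t+\eta_{i_b+m+\sigma}.
$$

This vector uses only data from times $3(b-1)m+1,\dots,3bm$. For fixed $\sigma$, the $V_{b,\sigma}$ are therefore i.i.d. Let $\Phi$ be the characteristic function of $V_{b,0}$. In the decomposition

$$
V_{b,1}=-\eta_{i_b}+Z_{i_b+1}+\Big(\sum_{t=i_b+2}^{i_b+m+1}Z_t+\eta_{i_b+m+1}\Big),
$$

the three terms use disjoint sets of times. The sum of the first and third has the law of $V_{b,0}$. Hence $V_{b,1}$ has characteristic function $\phi_P\Phi$.

Let $G_\sigma(u)=B^{-1}\sum_be^{\jmath u^\top V_{b,\sigma}}$. By (8), $\mathbb E\langle\widehat\Phi_\sigma-G_\sigma\rangle\lesssim\alpha^m$, which decays faster than any power of $n$. Markov's inequality and the Borel-Cantelli lemma give $\langle\widehat\Phi_\sigma-G_\sigma\rangle\le1/n$ eventually, a.s.

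Next, $F=\langle G_\sigma-\phi_P^\sigma\Phi\rangle$ has mean at most $B^{-1/2}$, since $G_\sigma(u)$ has mean $\phi_P^\sigma(u)\Phi(u)$ and variance at most $1/B$. Changing one $V_{b,\sigma}$ changes $F$ by at most $2/B$. The bounded-differences inequality [18] gives

$$
\mathbb P[F>B^{-1/2}+t]\le e^{-Bt^2/2}.
$$

With $t=B^{-1/2}\log n$, these probabilities are summable in $n$. Thus $F=O(n^{-1/2}\log^2n)$ a.s.

It follows that eventually $\langle\widehat\Phi_\sigma-\phi_P^\sigma\Phi\rangle\le\epsilon_n/3$ for both values of $\sigma$. Since $|\phi_Q|\le1$, we then have, for all $Q$ simultaneously,

$$
\Big|\langle\widehat\Phi_1-\phi_Q\widehat\Phi_0\rangle-\langle(\phi_P-\phi_Q)\Phi\rangle\Big|\le\frac{2\epsilon_n}3.
$$

So $P$ is accepted, and every accepted $Q$ has $\langle(\phi_P-\phi_Q)\Phi\rangle\le2\epsilon_n$.

Finally, choose $c_0\ge1$ such that $\mathbb E\|V_{b,0}\|\le c_0m/2$ for all $m$. Then $|\Phi(u)|\ge1/2$ for $\|u\|\le\rho_n$. Restricting the integral to this smaller ball and rescaling gives (7). $\blacksquare$

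### Candidate networks

A *configuration* $\gamma$ consists of:

- sub-network sizes $N_1,\dots,N_S\ge1$;
- nonnegative weights for these agents, summing to one;
- a joint law of their log-likelihood ratio vectors with the prescribed marginals $P_s$.

Its *size* is $\sum_sN_s$. We write $x(\gamma)$ for its aggregate weights and $Q_\gamma$ for the law of its weighted sum. The true network defines a configuration of size $|\mathcal S|$ with aggregate weights $x$ and law $P$.

Let $\Gamma_\nu$ be the set of configurations of size at most $\nu$. Joint laws with fixed marginals form a weakly compact set, so $\Gamma_\nu$ is compact and metrizable. The maps $\gamma\mapsto x(\gamma)$ and $\gamma\mapsto Q_\gamma$ are continuous. By convexity,

$$
\int e^{a\|v\|}dQ_\gamma\le\max_s\int e^{a\|v\|}dP_s.\tag{9}
$$

Hence each moment of $Q_\gamma$ is bounded and continuous in $\gamma$, and the moments determine $Q_\gamma$.

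For $R\ge1$, let $\Delta_R(Q)$ be the largest absolute difference between corresponding moments of $P$ and $Q$ of degree at most $R$. Let $T_R(y)=e^{\jmath y}-\sum_{j=0}^R(\jmath y)^j/j!$. All norms on polynomials of degree at most $R$ are equivalent, so Taylor expansion gives, for $0<\rho\le1$,

$$
\rho^R\Delta_R(Q)\lesssim\big\langle(\phi_P-\phi_Q)(\rho\,\cdot)\big\rangle+\sup_{\|u\|\le1}\Big|\int T_R(\rho u^\top v)\,d(P-Q)(v)\Big|.\tag{10}
$$

Since $|T_R(y)|\le|y|^{R+1}$, the last term is $\lesssim\rho^{R+1}$ for $Q=Q_\gamma$, by (9). Whenever (7) holds, we obtain

$$
\Delta_R(Q_\gamma)\lesssim\epsilon_n\rho_n^{-d-R}+\rho_n.\tag{11}
$$

The right side tends to zero for every fixed $R$.

### Proof of part i)

Let $\widehat\gamma_n$ be a configuration of least size whose law is accepted, and set $\widehat x_n=x(\widehat\gamma_n)$. If none exists, use a fixed default. Acceptance is an open condition in $\gamma$. The choice can therefore be made measurable by searching a fixed countable dense set for each size.

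Work on the probability-one event of Lemma 1. The true configuration is eventually accepted, so $\widehat\gamma_n$ eventually lies in the compact set $\Gamma_{|\mathcal S|}$. By (11), any limit point $\gamma$ has the same moments as $P$, and hence $Q_\gamma=P$.

Glue $\gamma$ to the true configuration so that their weighted sums are equal a.s. Subtracting the two sums shows that $x(\gamma)-x\in\mathcal K$. Since this holds at every limit point, $\operatorname{dist}(\widehat x_n-x,\mathcal K)\to0$.

### Proof of part ii)

Take a family $(z_j,c_j)$ that represents $\delta$. By adding members with coefficient zero, assume that each label $s$ occurs $N_s\ge1$ times. Lift the family to data, and repeat these data independently over time. Consider

$$
w_j=\frac{x_{s_j}}{N_{s_j}},\qquad w_j'=w_j+\varepsilon c_j.
$$

For small $\varepsilon$, both are positive probability vectors. Their aggregates are $x$ and $x+\varepsilon\delta$.

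Build a network from $w$ as follows. Let $p^{(s)}$ be the normalized restriction of $w$ to label $s$, and put $A_{\mathcal N_s}=p^{(s)}\mathbb 1^\top$. Add one receiver $k$ with $a_{kk}=1/2$ and $a_{jk}=w_j/2$, and take uniform initial beliefs. Since $A_{\mathcal S}w=w$, the limiting weights of agent $k$ are $w$. Moreover, (2) gives $\sum_jw_j\beta_{j,i}=\sum_{t\le i}\sum_jw_jz_{j,t}$. Therefore $\beta_{k,1}=z_{k,1}$ and

$$
\beta_{k,i}=\frac12\beta_{k,i-1}+\frac12\sum_{t<i}\sum_jw_jz_{j,t}+z_{k,i}\qquad(i\ge2).
$$

Build the second network from $w'$ in the same way, with the same data at every agent. Since $\sum_j(w'_j-w_j)z_{j,t}=0$ a.s., the two streams coincide. If $\delta\ne0$, no estimator can be consistent for both networks. $\blacksquare$

## Appendix B: Proof of Theorem 2

Call a real subspace *rational* if it is spanned by rational vectors or, equivalently, defined by rational linear equations. Let $\mathcal V=\operatorname{span}_{\mathbb R}\{g_1,\dots,g_r\}$. By (5) and the independence of the $b_l$ over $\mathbb Q$, a rational linear form that vanishes at $f$ vanishes at each $g_l$. Thus $\mathcal V$ is the smallest rational subspace containing $f$.

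**Lemma 2.** *For every $\nu$, there is a constant $c(\nu)$, depending only on $\nu$ and the sending models, with the following property. For any family of at most $\nu$ jointly distributed vectors $z_j\sim P_{s_j}$ and any reals $c_j$, the vector $\delta$ in (3) satisfies*

$$
\max_l\|M(g_l)\delta\|\le c(\nu)\,\mathbb E\Big\|\sum_jc_jz_j\Big\|.
$$

*Proof:* Lift the family to symbols, and put $Y(\xi)=\sum_jc_jz^{(s_j)}(\xi_j)$ on $\prod_j\mathcal X_{s_j}$. The joint mass functions with marginals $f^{(s_j)}$ form a polytope, on which $\mathbb E\|Y\|$ is linear. Hence some vertex $\pi$ satisfies

$$
\sum_\xi\pi(\xi)\|Y(\xi)\|\le\mathbb E\Big\|\sum_jc_jz_j\Big\|.
$$

Let $T$ be the support of $\pi$. Let $\mathcal V_T$ be the set of vectors $g$ for which some signed measure on $T$ has $j$-th marginal $g(s_j,\cdot)$ for every $j$. This set is a coordinate projection of the solution space of a homogeneous integer linear system, so it is a rational subspace. It contains $f$, as witnessed by $\pi$. Therefore it contains $\mathcal V$.

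For each label list and each vertex, fix signed measures $\pi_1,\dots,\pi_r$ on $T$ that witness $g_1,\dots,g_r\in\mathcal V_T$. They do not depend on the coefficients $c_j$. Using their marginals,

$$
\sum_{\xi\in T}\pi_l(\xi)Y(\xi)=\sum_jc_j\sum_{\zeta\in\mathcal X_{s_j}}g_l(s_j,\zeta)z^{(s_j)}(\zeta)=M(g_l)\delta.
$$

It follows that

$$
\|M(g_l)\delta\|\le\max_{\xi\in T}\frac{|\pi_l(\xi)|}{\pi(\xi)}\ \sum_{\xi\in T}\pi(\xi)\|Y(\xi)\|.
$$

There are finitely many label lists of length at most $\nu$, and finitely many vertices for each. The largest of the displayed ratios serves as $c(\nu)$. $\blacksquare$

The second lemma is a standard local stability property of atomic laws. We include a proof for completeness.

**Lemma 3.** *Let $P$ have exactly $J$ atoms, all in a closed ball. There is a constant $c$ such that $W(P,Q)\le c\,\Delta_{2J}(Q)$ for every law $Q$ supported on at most $J$ points of that ball.*

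*Proof:* Let $P$ have atoms $v_j$ and masses $p_j>0$. If the claim fails, there are admissible laws $Q_t\ne P$ with $\Delta_{2J}(Q_t)/W(P,Q_t)\to0$. Since $W$ is bounded, $\Delta_{2J}(Q_t)\to0$.

Any weak limit of $Q_t$ integrates $\prod_j\|v-v_j\|^2$ to zero, so it is supported on the $v_j$. Integrating $\prod_{l\ne j}\|v-v_l\|^2$ shows that its masses are the $p_j$. Thus $Q_t\to P$. Eventually $Q_t$ has exactly $J$ atoms and, after relabeling, its masses and locations converge to those of $P$.

The map from masses and locations to moments has an injective differential at $P$. Indeed, a vector $(\dot p_j,\dot v_j)_j$ in its kernel satisfies

$$
\sum_j\big[\dot p_jh(v_j)+p_j\nabla h(v_j)^\top\dot v_j\big]=0
$$

for every polynomial $h$ of degree at most $2J$. Take $h$ to be an affine function times $\prod_{l\ne j}\|v-v_l\|^2$. Its value and gradient vanish at the other atoms and can be prescribed freely at $v_j$. Hence $\dot p_j=0$ and $\dot v_j=0$.

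For large $t$, therefore, $\Delta_{2J}(Q_t)$ is at least a constant times the distance between the parameter vectors. That distance is at least a constant times $W(P,Q_t)$, which is a contradiction. $\blacksquare$

### The ambiguity space

Lemma 2 gives $\mathcal K\subseteq\ker C_{\mathbb Q}$. Conversely, let $\delta\in\ker C_{\mathbb Q}$. Then $\mathbb 1^\top\delta=0$ and $M(g)\delta=0$ for all $g\in\mathcal V$.

The vectors of $\mathcal V$ whose $S$ blocks each sum to one form an affine space defined by rational equations, so rational points are dense in it. This space contains the positive vector $f$. Enclosing $f$ in a small simplex with rational vertices, we can write it as a finite convex combination

$$
f=\sum_t\alpha_t\widetilde g_t,
$$

where each $\widetilde g_t\in\mathcal V$ is rational and has probability vectors as its blocks. Let $\Lambda$ be a common denominator of their entries.

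Draw one index $t$ with probability $\alpha_t$. For each $s$, form a list that contains each symbol $\xi$ exactly $\Lambda\widetilde g_t(s,\xi)$ times. Permute it uniformly to obtain $\xi_{s,1},\dots,\xi_{s,\Lambda}$. Each entry has law $f^{(s)}$, and for every outcome

$$
\sum_{s=1}^S\frac{\delta_s}\Lambda\sum_{j=1}^\Lambda z^{(s)}(\xi_{s,j})=M(\widetilde g_t)\delta=0.
$$

Thus $\delta\in\mathcal K$. The feasibility criterion now follows from Theorem 1.

### The rate

Modify the estimator as follows. Among configurations with accepted laws, first minimize the number of atoms of $Q_\gamma$, and then minimize the size. For measurability, use a countable dense set for each pair of these integers. Call the result $\widehat\gamma_n$, and write $Q_n=Q_{\widehat\gamma_n}$.

Let $J$ be the number of atoms of $P$. On the event of Lemma 1, $Q_n$ eventually has at most $J$ atoms. All laws $Q_\gamma$ are supported in one ball. Since $|T_R'(y)|\le|y|^R$, the function $v\mapsto T_R(\rho u^\top v)$ has Lipschitz constant $O(\rho^{R+1})$ on that ball. The last term of (10) is therefore $O(\rho^{R+1}W(P,Q))$.

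Taking $R=2J$ and combining (7), (10), and Lemma 3 gives

$$
W(P,Q_n)\lesssim\epsilon_n\rho_n^{-d-2J}+\rho_nW(P,Q_n).
$$

Since $\rho_n\to0$, the last term can be absorbed, and

$$
W(P,Q_n)=O\big(n^{-1/2}(\log n)^{3+2d+4J}\big).\tag{12}
$$

In particular, $Q_n$ eventually has exactly $J$ atoms. The true configuration then competes in the minimization of size, so $\widehat\gamma_n$ has size at most $|\mathcal S|$.

Glue $\widehat\gamma_n$ to the true configuration along an optimal coupling of $Q_n$ and $P$. Apply Lemma 2, with $\nu=2|\mathcal S|$, to the difference of the two weighted sums. Since $\mathbb 1^\top(\widehat x_n-x)=0$, we get

$$
\|C_{\mathbb Q}(\widehat x_n-x)\|\lesssim W(P,Q_n).
$$

If $C_{\mathbb Q}$ has full column rank, (12) implies (6). $\blacksquare$

## Appendix C: Proof of Theorem 3

By Theorem 2, it suffices to decide when the columns of $C_{\mathbb Q}$ are linearly independent.

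*Part i).* Let $q(s,\xi)=[g_1(s,\xi),\dots,g_r(s,\xi)]^\top$ be the rational coordinate vector of $f^{(s)}(\xi)$. Let $U_s$ be the real span of these vectors over $\xi\in\mathcal X_s$. The $s$-th column of $C_{\mathbb Q}$ is

$$
\Big(\sum_\xi q(s,\xi)\otimes z^{(s)}(\xi),\ 1\Big)\in E_s:=(U_s\otimes\mathbb R^d)\times\mathbb R.\tag{13}
$$

Rational vectors have the same rank over $\mathbb Q$ and over $\mathbb R$. Hence $\dim\sum_{s\in I}U_s=r_I$, and

$$
\dim\sum_{s\in I}E_s=d\,r_I+1.\tag{14}
$$

If (1) fails for $I$, the columns indexed by $I$ are linearly dependent.

*Part ii).* We first show that the vectors (13) span $E_s$ as the likelihoods of sub-network $s$ vary. Suppose that a linear functional on $E_s$ vanishes on all of them. Let $u_\xi\in\mathbb R^d$ represent its action on $q(s,\xi)\otimes\mathbb R^d$, and let $u_0$ be its coefficient on the last coordinate. Then

$$
u_0+\sum_\xi\sum_{\theta=1}^du_\xi(\theta)\log\frac{L^{(s)}(\xi|\theta)}{L^{(s)}(\xi|H)}=0
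$$

for all positive likelihoods. Let one entry $L^{(s)}(\xi|\theta)$, with $\theta\le d$, tend to zero while all other entries stay bounded away from zero. This is possible because $|\mathcal X_s|\ge2$, and it forces $u_\xi(\theta)=0$. Thus all the $u_\xi$ vanish, and so does $u_0$. The functional is zero, which proves the spanning claim.

Choose a finite spanning set $F_s$ of $E_s$ among the vectors (13). Rado's theorem [19] states that one can select linearly independent vectors, one from each $F_s$, if and only if

$$
\dim\operatorname{span}\bigcup_{s\in I}F_s\ge|I|\quad\text{for every }I.
$$

By (14), this is condition (1). Therefore some choice of likelihoods makes an $S\times S$ minor of $C_{\mathbb Q}$ nonzero. That minor is real-analytic on a product of open simplices, which is connected. Its zero set consequently has measure zero.

*Part iii).* In (5), use the basis consisting of $1$ and the probabilities $f^{(s)}(\xi)$ with $\xi\ne\xi_s^0$. The vector $g$ attached to $f^{(s)}(\xi)$ equals $1$ at $(s,\xi)$, equals $-1$ at $(s,\xi_s^0)$, and vanishes elsewhere. Hence

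$$
M(g)\delta=\delta_s\big[z^{(s)}(\xi)-z^{(s)}(\xi_s^0)\big].\tag{15}
$$

Two mass functions with a constant ratio are equal, so $z^{(s)}$ is nonconstant for an informative sub-network. Thus $C_{\mathbb Q}\delta=0$ forces $\delta_s=0$ for every $s$. $\blacksquare$

*Proof of Remark 3.* Let $\mathcal V_*$ be the space of vectors whose $S$ blocks have equal sums. It is the linear span of the product of simplices.

Consider the spaces $\mathcal V_T$ from Lemma 2, for all label lists of length at most $2\nu$ and all subsets $T$ of the corresponding product alphabet. There are finitely many of them. Each one that does not contain $\mathcal V_*$ meets the product of simplices inside a hyperplane of its affine hull.

If $f$ avoids these hyperplanes, then $f\in\mathcal V_T$ implies $\mathcal V_*\subseteq\mathcal V_T$. The proof of Lemma 2 then applies to the vectors $g\in\mathcal V_*$ used in (15). For informative likelihoods, it bounds $\|\delta\|$ by a constant times $\mathbb E\|\sum_jc_jz_j\|$, for all families of length at most $2\nu$. The final step of Appendix B uses only families of length at most $2|\mathcal S|\le2\nu$, so (6) follows. $\blacksquare$

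## Appendix D: Proof of Theorem 4

It suffices to find, for each $s$, finitely many $z_j\sim P_s$ and reals $c_j$ such that

$$
\sum_jc_j=1,\qquad\sum_jc_jz_j=\bar z_s\quad\text{a.s.}\tag{16}
$$

Indeed, given $\delta\in\ker C$, we can multiply the $s$-th relation by $\delta_s$ and add over independent families. The sum is $M\delta=0$, so $\delta\in\mathcal K$. The reverse inclusion is (4).

If $P_s$ is symmetric, average $z$ and $2\bar z_s-z$ to obtain (16).

Property (16) is preserved by affine maps. It therefore remains to treat a law $P_0$ on $\mathbb R$ with a log-concave density. Such a density is bounded below on some interval. After an affine change of variable, we can write

$$
P_0=\Lambda^{-1}\,\mathrm{Unif}[0,1]+(1-\Lambda^{-1})P_0'
$$

for an integer $\Lambda\ge2$ and a law $P_0'$.

Call a random variable *balanced* if, after adding independent randomness to the probability space, it is a finite linear combination of differences $z-z'$ with $z,z'\sim P_0$. We show in three steps that every bounded zero-mean variable is balanced. Much finer results on sums of uniform variables appear in [13].

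*Step 1: differences of uniforms.* Let $U,U'$ be uniform on $[0,1]$, with any joint law. Independently draw $\zeta\sim P_0'$ and an index $t$ uniform on $\{1,\dots,\Lambda\}$. Set $(z_j,z_j')=(U,U')$ if $j=t$, and $(z_j,z_j')=(\zeta,\zeta)$ otherwise. Each variable has law $P_0$, and $\sum_j(z_j-z_j')=U-U'$. Thus $U-U'$ is balanced.

*Step 2: signs.* Let $\sigma$ be a fair sign, and let $V$ be an independent uniform variable. Both $U_\pm=(2V+1\pm\sigma)/4$ are uniform, and $\sigma=2(U_+-U_-)$. So $\sigma$ is balanced. A symmetric variable $\chi\in\{-1,0,1\}$ is the average of the two fair signs $\chi\pm\sigma(1-|\chi|)$, where $\sigma$ is independent of $\chi$. Hence it is balanced too.

*Step 3: bounded variables.* Let $\mathbb Ey=0$ and, by scaling, assume $|y|<1$. With $U$ uniform and independent of $y$, put $\chi=\lfloor U+y\rfloor$ and $U'=U+y-\chi$. Then $U'$ is uniform. Also, $\chi\in\{-1,0,1\}$ has mean zero and is therefore symmetric. Thus $y=U'-U+\chi$ is balanced.

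We now construct a bounded combination with total coefficient one. Let $p$, $F$, and $q$ be the density, distribution function, and quantile function of $P_0$. Log-concavity of $p$ implies that $F$ and $1-F$ are log-concave [20]. So $p/F$ is nonincreasing and $p/(1-F)$ is nondecreasing. Comparison at the median gives

$$
q'(t)\le\frac{1}{2p(q(1/2))\min\{t,1-t\}}.\tag{17}
$$

Let $U$ be uniform, let $\operatorname{frac}$ denote the fractional part, and put $T=\operatorname{frac}(2U)$. Define

$$
Y=q(U)+q\big(\operatorname{frac}(U+\tfrac12)\big)-q(T)
=q\big(\tfrac T2\big)+q\big(\tfrac{1+T}2\big)-q(T).
$$

The first expression combines three variables of law $P_0$ with total coefficient one, so $\mathbb EY$ is the mean of $P_0$.

The second expression shows that $Y$ is bounded. If $T\le1/2$, then $q(T)-q(T/2)$ is bounded by (17), and $q((1+T)/2)$ lies between $q(1/2)$ and $q(3/4)$. If $T>1/2$, then $q((1+T)/2)-q(T)$ is bounded by (17), and $q(T/2)$ lies between $q(1/4)$ and $q(1/2)$.

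By Step 3, $Y-\mathbb EY$ is balanced. Subtracting it from $Y$ gives (16). $\blacksquare$

## Appendix E: Proof of Theorem 5

Restrict the estimator of Appendix A to configurations with product laws. These form a closed subset of each $\Gamma_\nu$ and include the true configuration. As before, almost surely every limit point has size at most $|\mathcal S|$ and weighted sum of law $P$.

Fix such a limit point, with sub-networks $\mathcal N_s'$ and weights $\omega_\ell'$. Additivity of cumulants under independence gives, for every $j\ge1$,

$$
\sum_{s=1}^S\kappa_{j,s}e_{j,s}=0,\qquad
e_{j,s}=\sum_{\ell\in\mathcal N_s}\omega_\ell^j-\sum_{\ell\in\mathcal N_s'}(\omega_\ell')^j.\tag{18}
$$

Suppose that the two multisets of nonzero weights differ for some $s$. After common weights are canceled, the largest remaining weight dominates, so $e_{j,s}\ne0$ for all large $j$.

Let $\mathbb F$ be the field generated over $\mathbb Q$ by both sets of weights, and let $t<\infty$ be its transcendence degree. Choose $t+1$ indices $j$ with $e_{j,s}\ne0$. By (18), the corresponding $(t+1)S$ cumulants lie in a field generated over $\mathbb F$ by $(t+1)(S-1)$ of them. This field has transcendence degree at most

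$$
t+(t+1)(S-1)<(t+1)S,
$$

which contradicts algebraic independence.

The multisets of nonzero weights therefore agree in every sub-network. The true weights are positive and the limit point has size at most $|\mathcal S|$, so it has no additional zero-weight agents. Every limit point thus has the true sizes and, up to ordering within sub-networks, the true weights. Compactness gives the asserted convergence. $\blacksquare$

*A perturbation that gives diversity.* Suppose that, for each $s$, the first coordinate $y$ of $z^{(s)}(\xi)$ has infinite support. The functions $1,y,y^2,\dots$ are then linearly independent in $L^1(f^{(s)})$. By duality, for each $j\ge1$ there is a function $|\varphi_j|\le1$ with

$$
\mathbb E[\varphi_jy^l]=0\quad(0\le l<j),\qquad\mathbb E[\varphi_jy^j]\ne0.
$$

Multiply $f^{(s)}$ by $1+\sum_j\varepsilon_j\varphi_j$. Here the $\varepsilon_j$ are uniform on $[-\eta2^{-j},\eta2^{-j}]$, independent over $j$ and $s$, and $\eta\in(0,1)$ is arbitrarily small. The result is a probability distribution, and the finite-divergence and tail conditions are preserved.

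For every $J$, the first $J$ moments of $y$ are an invertible triangular affine function of $\varepsilon_1,\dots,\varepsilon_J$. Moments and cumulants are related by a polynomial map with polynomial inverse. Hence every finite set of the $\kappa_{j,s}$ has a joint density. There are countably many nonzero rational polynomials, each with a zero set of measure zero, so the cumulants are algebraically independent with probability one.
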